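# Strong Convexity of Expected Recourse with Partially Random Right-Hand Side: Exact Criteria and Best Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two-stage stochastic linear programs whose right-hand side depends affinely on an $n$-dimensional random vector with a density and finite mean. Schultz gave a sufficient condition for strong convexity of the expected recourse in the tender components that belong to random rows. We give a necessary and sufficient condition, and the largest modulus, on any convex set of tenders where the second stage is solvable. All tender components may vary.

On a polytope of tenders the condition reduces to finitely many rank tests, provided that the density has polyhedral support, is locally bounded away from zero there, and is bounded by a multiple of $(1+\|\xi\|)^{-n}$. The same tests then show that either the expected recourse is affine on a segment, or its best order of uniform convexity is an integer between $2$ and $n+1$, which they determine.

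In Schultz's setting with $n\ge2$, a lower density bound around a single vertex of the lineality complex suffices. We find the best modulus in terms of a thickness bound $\omega$ and a diameter bound $D\ge(1+2/n)\omega$.

**Key Words:** Stochastic programs with recourse, strong convexity, uniform convexity, polyhedral complex, stability

**AMS subject classification:** 90C15, 90C31, 52A41

## 1 Introduction

Schultz [12], [13] showed that integration over a random right-hand side can turn piecewise linear recourse costs into a strongly convex function. This paper determines exactly when that happens for random vectors with a density. We study the program

$$\min\{g(x)+\bar Q(Ax):x\in C\},\tag{1.1}$$

where

$$\bar Q(\chi)=\int_{\mathbb R^n}\Phi(\bar z+B\xi-\chi)\,\mu(d\xi),\qquad \chi\in\mathbb R^s,\tag{1.2}$$

and

$$\Phi(t)=\min\{q^Ty:Wy=t,\ y\ge0\}.\tag{1.3}$$

The function $g$ and the set $C$ are convex, and the probability measure $\mu$ has a density $\theta$ and a finite first moment. The matrix $W$ has rank $s$, and $M_D=\{u:W^Tu\le q\}$ is nonempty. Norms are Euclidean, and $\mathbb B$ is the closed unit ball.

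We call $\bar Q$ *uniformly convex of order $\gamma$* on a convex set $V$, with modulus $\kappa>0$, if

$$\bar Q(\lambda\chi+(1-\lambda)\chi')\le\lambda\bar Q(\chi)+(1-\lambda)\bar Q(\chi')-\kappa\lambda(1-\lambda)\|\chi-\chi'\|^\gamma\tag{1.4}$$

for all $\chi,\chi'\in V$ and $\lambda\in[0,1]$. *Strong convexity* is the case $\gamma=2$.

The framework of [13] will be called the *slice setting*. There $\bar z+B\xi=(\xi,z_2)$, and the tender components in the deterministic rows are frozen at a value $\bar\chi_2$. The function $\Phi_1(t)=\Phi(t,z_2-\bar\chi_2)$ is assumed finite on $\mathbb R^n$, and one studies $\tilde Q=\bar Q(\cdot,\bar\chi_2)$ on a nonempty open convex set $U\subset\mathbb R^n$.

In this setting, the projection $P$ of $M_D$ to the first $n$ coordinates is the convex hull of the gradients of $\Phi_1$. A *facet* is an $(n-1)$-dimensional intersection of two lineality regions of $\Phi_1$. We write $U_\rho=\{t:\operatorname{dist}(t,U)\le\rho\}$.

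**Theorem 1.1** (Schultz [13, Theorem 3.3]) *In the slice setting, let $n\ge2$, $\operatorname{int}P\ne\emptyset$ and $r,\rho>0$. If every unbounded facet contains a point $t$ such that $\theta\ge r$ on $t+U_\rho$, then $\tilde Q$ is strongly convex on $U$.*

The fully random case $n=s$ is treated in [12], and [2], [3] extend it to risk-averse models. Claus and Spürkel [4] obtained improved moduli, one from a quadratically constrained quadratic program and one from the thickness (minimal width) of the dual polytope. These works provide sufficient conditions and lower bounds for the modulus. We go beyond them in three respects.

- Theorem 3.1 characterizes strong convexity and gives the largest modulus. It applies to every density and every convex set of tenders with feasible second stage.
- Theorem 3.3, the main result, replaces the analytic condition by finitely many rank tests under the polyhedral assumption (B4) below. It also gives the exact order of convexity when strong convexity fails.
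- Theorem 3.5 needs only one translate of $U_\rho$ where Theorem 1.1 needs one for each unbounded facet. Its modulus does not depend on the number or size of the facets, and it is best possible in terms of the data that enter it.

Several tools have earlier sources. Sweeping a facet along a segment is the device of [12], [13], and the use of thickness comes from [4]. Second derivatives of expected recourse functions are studied, under regularity assumptions on the density, in [15] and [5]. Hessians composed of facet integrals are also familiar from semi-discrete optimal transport [8]. Our cells are a form of the chamber complex of a projection [1], used in stochastic programming in [6], [9].

Section 2 develops the polyhedral geometry, and Section 3 proves the three theorems. Section 4 recovers Theorem 1.1 and derives a test by linear programming and a stability estimate. Section 5 comments on the scope of the results.

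## 2 The Joint Lineality Complex of Tender and Random Vector

The following assumptions are in force from now on.

**(B1)** $W$ has rank $s$, and $M_D\neq\emptyset$.

**(B2)** $\mu$ has a Borel density $\theta$ and a finite first moment.

**(B3)** $V\subset\mathbb R^s$ is convex and has more than one point. Problem (1.3) is feasible for $t=\bar z+B\xi-\chi$ whenever $\chi\in V$ and $\xi\in\operatorname{supp}\mu$.

For a convex set $S$, let $\operatorname{ri}S$ be its relative interior and $L(S)$ the linear space parallel to its affine hull. Put $L=L(V)$ and $X=\operatorname{aff}V\times\mathbb R^n$. "Almost every $\chi$" refers to Lebesgue measure on $\operatorname{aff}V$.

Let $d_1,\dots,d_N$ be the vertices of $M_D$, and define on $X$

$$\ell_i(\chi,\xi)=d_i^T(\bar z+B\xi-\chi),\qquad f=\max_i\ell_i .$$

By duality, $\bar Q(\chi)=\int f(\chi,\xi)\,\mu(d\xi)$ on $V$. Fix an inclusion-minimal set $I$ with $f=\max_{i\in I}\ell_i$ on $X$. The functions $\ell_i$, $i\in I$, are then distinct, and each region $K_i=\{f=\ell_i\}$ has interior points in $X$. We call $i\in I$ *active* at the points of $K_i$.

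Let $E$ be the set of pairs $e=(i,j)$ in $I$, $i<j$, for which $F_e=K_i\cap K_j$ has codimension one in $X$. These sets $F_e$ are the *walls*. Let $a_e$ be the orthogonal projection of $d_i-d_j$ to $L$, and put $b_e=B^T(d_i-d_j)$. Then $(a_e,b_e)\ne0$, and with a constant $c_e$ we have

$$F_e(\chi):=\{\xi:(\chi,\xi)\in F_e\}\subset\{\xi:b_e^T\xi=a_e^T\chi+c_e\}.\tag{2.1}$$

Let $\mathcal H^{n-1}$ be $(n-1)$-dimensional volume, which is counting measure for $n=1$. Define

$$w_e(\chi)=\frac1{\|b_e\|}\int_{F_e(\chi)}\theta\,d\mathcal H^{n-1},\qquad H(\chi)=\sum_{e\in E}w_e(\chi)\,a_ea_e^T,\tag{2.2}$$

where $w_e=0$ if $a_e=0$ or $b_e=0$, and $0\cdot\infty=0$.

**Lemma 2.1** *(i) Outside a finite union $X_0$ of polyhedra of codimension at least two, each point of $X$ has either exactly one active index or exactly two, which form a pair in $E$.*

*(ii) Let $v\in L$, and let $Y\subset X$ be a connected set that meets no wall with $a_e^Tv\ne0$. Then $d_i^Tv$ is the same for all indices active somewhere on $Y$. In particular, if $Y$ is a segment parallel to $(v,0)$, then $f$ is affine on $Y$.*

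**Proof:** (i) Let $X_0$ consist of all triple intersections of regions and all double intersections that are not walls. Suppose that three regions share a set of codimension one. Their affine functions then agree on a hyperplane, so one is a convex combination of the other two. This contradicts the minimality of $I$.

(ii) Let $i,j$ be active at $\zeta\in Y$. Take a ball about $\zeta$ in which only indices active at $\zeta$ occur. Within it, join interior points of $K_i$ and $K_j$ by a segment that misses $X_0$. This gives a chain of indices from $i$ to $j$ in which consecutive indices define walls. These walls contain $\zeta$, so $d_i^Tv=d_j^Tv$. The common value is locally constant on $Y$, and hence constant. ∎

The second derivative of a convex function $\varphi$ on $\mathbb R$ is the measure given by $\varphi''((\alpha,\beta))=\varphi'_-(\beta)-\varphi'_+(\alpha)$.

**Lemma 2.2** *Each $w_e$ is finite almost everywhere. Fix $v\in L\setminus\{0\}$ and put $\varphi(\tau)=\int f(\chi+\tau v,\xi)\,\mu(d\xi)$.*

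*(i) For all $\chi\in\operatorname{aff}V$ and $e\in E$ we have $\varphi''\ge(a_e^Tv)^2w_e(\chi+\tau v)\,d\tau$.*

*(ii) For almost every $\chi$, the measure $\varphi''$ is the sum of $v^TH(\chi+\tau v)v\,d\tau$ and finitely many nonnegative atoms.*

**Proof:** Let $J$ be a bounded open interval, and put

$$\varphi_\xi(\tau)=f(\chi+\tau v,\xi),\qquad Z_e=\bigcup_{\tau\in J}F_e(\chi+\tau v).$$

The functions $\varphi_\xi$ have a common Lipschitz constant. Dominated convergence therefore gives $\varphi''(J)=\int\varphi_\xi''(J)\,\mu(d\xi)$. For $\xi\in Z_e$ we have $\varphi_\xi''(J)\ge|a_e^Tv|$.

Suppose $a_e^Tv\ne0$ and $b_e\ne0$. The hyperplane in (2.1) moves with speed $|a_e^Tv|/\|b_e\|$ as $\tau$ varies, so Fubini's theorem yields

$$\mu(Z_e)=|a_e^Tv|\int_Jw_e(\chi+\tau v)\,d\tau.\tag{2.3}$$

This proves (i). The choice $v=a_e$ shows that $w_e$ is finite almost everywhere.

The lines of direction $(v,0)$ that meet $X_0$, or a wall with $a_e^Tv=0$, lie in finitely many hyperplanes of $X$. Hence, for almost every $\chi$ and then for almost every $\xi$,

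$$\varphi_\xi''(J)=\sum_{e\in E}|a_e^Tv|\,\mathbf 1_{Z_e}(\xi)\qquad\text{for all }J.$$

Integrate this identity and use (2.3). If $b_e=0$ and $a_e^Tv\ne0$, then $F_e(\chi+\tau v)$ is nonempty for at most one $\tau$. Such a wall contributes at most an atom. ∎

The finite criterion requires a further assumption.

**(B4)** $V$ is a polytope, and there is a finite union $\Xi$ of $n$-dimensional polyhedra $\Xi_l$ such that

- (a) $\theta$ is bounded away from zero on every bounded subset of $\Xi$;
- (b) $\theta=0$ outside $\Xi$, and $\sup_\xi(1+\|\xi\|)^n\theta(\xi)<\infty$.

Nondegenerate normal and Student distributions qualify, as do their truncations to polyhedra, products of exponential distributions and uniform distributions on polytopes.

Put

$$F_{el}(\chi)=F_e(\chi)\cap\Xi_l,\qquad V_{el}=\{\chi\in V:F_{el}(\chi)\ne\emptyset\}.$$

Each $V_{el}$ is a polytope, possibly empty. Cut $V$ along the hyperplanes of inequality descriptions of these polytopes. The resulting polytopes and their nonempty faces are the *cells*. They cover $V$, and every cell $S$ satisfies

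$$V_{el}\cap\operatorname{ri}S\ne\emptyset\quad\Longrightarrow\quad S\subset V_{el}.\tag{2.4}$$

For a cell $S$, a vertex $p$ of $S$ and $v\in L(S)\setminus\{0\}$, define

$$k(S,p,v)=\min\{n-\dim F_{el}(p):\ S\subset V_{el},\ a_e^Tv\ne0\},\qquad k^*=\max_{S,p,v}k(S,p,v),\tag{2.5}$$

with $\min\emptyset=\infty$.

**Remark 2.3** By (2.1), every pair $(e,l)$ in the minimum has $b_e\ne0$. Hence $k^*\in\{1,\dots,n,\infty\}$. For $1\le k\le n$, the inequality $k^*\le k$ is a finite list of rank conditions. It says that, for every cell $S$ and every vertex $p$ of $S$, the projections to $L(S)$ of

$$\{a_e:\ S\subset V_{el}\text{ and }\dim F_{el}(p)\ge n-k\text{ for some }l\}$$

span $L(S)$. The distribution enters only through the polyhedra $\Xi_l$.

**Example 2.4** Every nonempty polytope can serve as $M_D$. For $1\le k\le n$ we may therefore take

$$\Phi(t)=\max\{|t_1|,\dots,|t_k|,t_{n+1}\},\qquad t\in\mathbb R^{n+1}.$$

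Let the right-hand side be $(\xi,0)$ with $\xi$ uniform on $[-1,1]^n$, and let $V=\{(0,-\tau):0\le\tau\le1\}$. The walls with $a_e\ne0$ have the sections $\{\xi:\pm\xi_i=\tau=\max_{j\le k}|\xi_j|\}$, $i\le k$. Their dimension is $n-1$ for $\tau>0$ and $n-k$ for $\tau=0$. Thus $k^*=k$. Direct integration gives

$$\bar Q(0,-\tau)=\frac{k+\tau^{k+1}}{k+1}.$$

## 3 Strong Convexity

We begin with arbitrary densities.

**Theorem 3.1** *Assume (B1)–(B3). Then (1.4) holds on $V$ with $\gamma=2$ if and only if*

$$\kappa\le\kappa^*:=\tfrac12\operatorname*{ess\,inf}_{\chi\in V}\ \min_{v\in L,\ \|v\|=1}v^TH(\chi)v .$$

*In particular, $\bar Q$ is strongly convex on $V$ if and only if there is an $\eta>0$ such that $\{a_e:w_e(\chi)\ge\eta\}$ spans $L$ for almost every $\chi\in V$.*

**Proof:** The inequality says that $\bar Q-\kappa\|\cdot\|^2$ is convex on $V$. By continuity, this is equivalent to convexity within $\operatorname{ri}V$ on almost every line of direction $v$, for each unit vector $v\in L$.

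By Lemma 2.2(ii) and Fubini's theorem, the latter means that, for each such $v$, we have $v^TH(\chi)v\ge2\kappa$ almost everywhere on $V$. A countable dense set of directions allows us to choose the null set independently of $v$. This proves the first assertion.

Suppose that the vectors $a_e$ with $w_e(\chi)\ge\eta$ span $L$. Then $v^TH(\chi)v\ge c\eta\|v\|^2$ on $L$, where one constant $c>0$ serves for all the finitely many spanning subsets. If they do not span $L$, a unit vector $v\in L$ orthogonal to them satisfies $v^TH(\chi)v\le\eta\sum_e\|a_e\|^2$. This proves the second assertion. ∎

For the finite criterion we need estimates that remain uniform near the boundary of a cell. A wall that is present over a face of the cell may be absent over its interior. The next lemma replaces such a wall by one that is present over the whole cell.

We use two standard facts about a linear map $\pi$ and a convex set $R$. First, $\pi(\operatorname{ri}R)=\operatorname{ri}\pi(R)$ [10, Theorem 6.6]. Consequently, the fibres of $R$ over $\operatorname{ri}\pi(R)$ have dimension $\dim R-\dim\pi(R)$.

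**Lemma 3.2** *Let $T$ be a face of a cell $S$, let $p$ be a vertex of $T$, and let $\bar p\in\operatorname{ri}T$. Suppose that $v\in L(T)\setminus\{0\}$ and $k(T,p,v)\le k\le n$. Then there is a pair $(e,l)$ with $a_e^Tv\ne0$ and*

$$a_e\neq0,\quad b_e\ne0,\quad S\subset V_{el},\quad\dim F_{el}(p)\ge n-k,\quad\dim F_{el}(\bar p)=n-1.\tag{3.1}$$

**Proof:** Let $(e_0,l)$ attain the minimum defining $k(T,p,v)$. The polyhedron $R=F_{e_0}\cap(T\times\Xi_l)$ projects onto $T$, so there is a point $\zeta=(\bar p,\bar\xi)\in\operatorname{ri}R$.

If $i$ is active at $\zeta$, then $f-\ell_i$ is affine and nonnegative on $R$ and vanishes at $\zeta$. It therefore vanishes on $R$. Consequently, every wall $F_e$ through $\zeta$ contains $R$ and satisfies $\dim F_{el}(p)\ge n-k$.

Put

$$E'=\{e:\ \zeta\in F_e,\ a_e^Tv\ne0,\ S\subset V_{el}\},\qquad Z=\bigcup_{e\in E'}F_e .$$

By (2.1), $b_e\ne0$ for $e\in E'$. It remains to find $e\in E'$ with $\dim F_{el}(\bar p)=n-1$. Suppose there is none. Then $Z\cap(T\times\Xi_l)$ is empty or has dimension at most $\dim T+n-2$.

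Choose an open ball $O$ about $\zeta$ that meets only walls through $\zeta$. Let $\Sigma\subset O\cap(\operatorname{ri}T\times\Xi_l)$ be a compact segment with midpoint $\zeta$ and direction $(v,0)$. The set

$$\bigl(Z\cap(T\times\Xi_l)\bigr)+\mathbb R(v,0)$$

has smaller dimension than $T\times\Xi_l$. Hence there are arbitrarily small translations that move $\Sigma$ off $Z$ while keeping it in $O\cap(\operatorname{ri}T\times\Xi_l)$.

Fix $\hat p\in\operatorname{ri}S$. A further small translation in direction $(\hat p-\bar p,0)$ moves the segment into $O\cap(\operatorname{ri}S\times\Xi_l)$. It still misses the closed set $Z$.

By (2.4), any wall with $a_e^Tv\ne0$ that meets this last segment would belong to $E'$. So there is no such wall, and $f$ is affine on the segment by Lemma 2.1(ii). Letting the translations tend to zero shows that $f$ is affine on $\Sigma$. This is impossible, because both indices of $e_0$ are active at its midpoint and have different slopes along it. ∎

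**Theorem 3.3** *Assume (B1)–(B4).*

*(i) If $k^*=\infty$, then $\bar Q$ is affine on a nondegenerate segment in $V$.*

*(ii) If $k^*<\infty$, then $\bar Q$ is uniformly convex of order $\gamma$ on $V$ if and only if $\gamma\ge k^*+1$. The "if" part does not need (B4)(b).*

*Thus $\bar Q$ is strongly convex on $V$ exactly when $k^*=1$. It is strictly convex on $V$ exactly when it is uniformly convex of order $n+1$ there.*

**Proof:** In Steps 1–3 we assume $k=k^*<\infty$ and prove uniform convexity of order $k+1$. Larger orders follow because $V$ is bounded.

*Step 1: two uniform bounds.* Consider triples $(S,J,p)$, where $S$ is a cell, $J$ is a set of at least two vertices of $S$, and $p\in J$. Let $T$ be the smallest face of $S$ containing $J$. The barycentre $\bar p$ of $J$ lies in $\operatorname{ri}T$. Call $(e,l)$ *admissible* for the triple if (3.1) holds.

There are finitely many triples. Lemma 3.2 and compactness therefore give an $\eta>0$, common to all of them, such that

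$$\max_{(e,l)\text{ admissible}}|a_e^Tu|\ge\eta\|u\|\qquad\text{for all }u\in L(T).\tag{3.2}$$

We claim that there is also a $c_1>0$ such that every admissible pair satisfies

$$w_e\bigl(\alpha p+\beta\bar p+(1-\alpha-\beta)\hat\chi\bigr)\ge c_1\alpha^{n-k}\beta^{k-1}\tag{3.3}$$

whenever $\alpha,\beta>0$, $\alpha+\beta\le1$ and $\hat\chi\in S$.

To see this, fix an $(n-k)$-dimensional ball $Y_1\subset F_{el}(p)$. All sections are parallel to $b_e^\perp$, and $F_{el}(\bar p)$ has dimension $n-1$. So $F_{el}(\bar p)$ contains a $(k-1)$-dimensional ball $Y_2$ whose directions are orthogonal to those of $Y_1$. A zero-dimensional ball is a point here.

Also fix one point in the section over each vertex of $S$. Convex combinations of these points provide a point $\hat\xi\in F_{el}(\hat\chi)$ in a fixed bounded set. By convexity of $F_e\cap(S\times\Xi_l)$, the section relevant to (3.3) contains

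$$\alpha Y_1+\beta Y_2+(1-\alpha-\beta)\hat\xi .$$

The $(n-1)$-volume of this set is a positive constant times $\alpha^{n-k}\beta^{k-1}$. The set lies in a fixed bounded part of $\Xi_l$, so (B4)(a) yields (3.3).

*Step 2: segments in one cell.* Let $M$ bound the number of vertices of a cell, and put

$$\bar a=\max_e\|a_e\|,\qquad \delta=\frac{\eta}{2(\eta+\bar a)M\operatorname{diam}V}.$$

Let $\chi\ne\chi'$ lie in a cell $S$, and put $v=\chi'-\chi$ and $\varepsilon=\|v\|$. Write $\chi=\sum\lambda_jp_j$ and $\chi'=\sum\lambda'_jp_j$ as convex combinations of the vertices of $S$. Put

$$J=\{p_j:\lambda_j+\lambda_j'\ge\delta\varepsilon\},$$

and let $p$ be a vertex that maximizes $\lambda_j+\lambda_j'$. The maximum is at least $2/M\ge\delta\varepsilon$, so $p\in J$.

Split $v=\sum_j(\lambda_j'-\lambda_j)(p_j-p)$ as $u+u'$, where $u$ collects the terms with $p_j\in J$. Then

$$\|u'\|\le M\delta\varepsilon\operatorname{diam}V=\frac{\eta\varepsilon}{2(\eta+\bar a)}<\varepsilon .$$

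Hence $u\ne0$, the set $J$ has at least two elements, and $u\in L(T)$. By (3.2), some pair admissible for $(S,J,p)$ satisfies

$$|a_e^Tv|\ge\eta(\varepsilon-\|u'\|)-\bar a\|u'\|\ge\eta\varepsilon/2 .$$

For $\tau\in[\frac13,\frac23]$, the weight of $p_j$ in $\chi+\tau v$ is at least $(\lambda_j+\lambda'_j)/3$. Put $\alpha=1/(3M)$ and $\beta=\delta\varepsilon/6$. The weight of $p$ is then at least $\max\{2\alpha,2\beta\}\ge\alpha+\beta$, and every vertex in $J$ has weight at least $2\beta$. Thus $\chi+\tau v$ has the form required in (3.3).

For $\varphi(\tau)=\bar Q(\chi+\tau v)$, Lemma 2.2(i) now gives

$$\varphi''((0,1))\ge\tfrac13(\eta\varepsilon/2)^2c_1\alpha^{n-k}\beta^{k-1}=c_2\varepsilon^{k+1}.\tag{3.4}$$

The constant $c_2>0$ does not depend on $S$, $\chi$ or $\chi'$.

*Step 3: arbitrary segments.* Let $\chi\neq\chi'$ lie in $V$, and define $v,\varepsilon,\varphi$ as before. Let $M'$ be the number of cells. Some interval $J'\subset[\frac13,\frac23]$ of length $h\ge1/(3M')$ is mapped into a single cell by $\tau\mapsto\chi+\tau v$. Rescaling (3.4) gives $\varphi''(J')\ge c_2h^k\varepsilon^{k+1}$. Therefore

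$$\begin{aligned}(1-\lambda)\varphi(0)+\lambda\varphi(1)-\varphi(\lambda)&=\int_{(0,1)}\min\{\lambda(1-\tau),\tau(1-\lambda)\}\,\varphi''(d\tau)\\&\ge\tfrac13\lambda(1-\lambda)\,c_2(3M')^{-k}\varepsilon^{k+1}.\end{aligned}$$

This is (1.4) with $\gamma=k+1$.

*Step 4: necessity.* Now allow $k^*=\infty$, and choose $(S,p,v)$ with $k(S,p,v)=k^*$. Take a nondegenerate compact segment $\Sigma_1\subset\operatorname{ri}S$ of direction $v$. For $0<\varepsilon\le1$ put

$$\Sigma_\varepsilon=(1-\varepsilon)p+\varepsilon\Sigma_1\subset\operatorname{ri}S .$$

Suppose that $\xi\in\Xi_l$ and that $f(\cdot,\xi)$ is not affine on $\Sigma_\varepsilon$. By Lemma 2.1(ii), $\xi\in F_{el}(\chi)$ for some $\chi\in\Sigma_\varepsilon$ and some $e$ with $a_e^Tv\ne0$. By (2.4), $S\subset V_{el}$. If $k^*=\infty$, no such pair exists. Since $\mu(\Xi)=1$, this proves (i).

If $k^*<\infty$, then $F_{el}(p)$ is nonempty and has dimension at most $n-k^*$. By Hoffman's theorem [7], the distance to the nonempty solution set of a linear inequality system is at most a constant times the residual. Hence

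$$\operatorname{dist}(\xi,F_{el}(p))\le c_3\|\chi-p\|\le c_4\varepsilon .$$

All the points $\xi$ in question thus lie within distance $c_4\varepsilon$ of finitely many fixed affine subspaces of dimension $n-k^*$.

By (B4)(b), the integrals of $\theta$ over affine subspaces of this dimension are uniformly bounded. So these points form a set of probability $O(\varepsilon^{k^*})$. For each of them, the mean of the endpoint values of $f(\cdot,\xi)$ on $\Sigma_\varepsilon$ exceeds the midpoint value by $O(\varepsilon)$, uniformly in $\xi$. The corresponding excess for $\bar Q$ is therefore $O(\varepsilon^{k^*+1})$. Letting $\varepsilon\to0$ rules out every $\gamma<k^*+1$. ∎

By Example 2.4, each of the orders $2,\dots,n+1$ occurs.

We now return to the slice setting and look for a modulus that involves no facet integrals. For a convex function $\Psi$ on $\mathbb R^n$ and a unit vector $v$, the distributional derivative $\partial_v^2\Psi$ is a nonnegative measure. For $n\ge2$ and $0\le a\le1$ put

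$$\Gamma_n(a)=\int_{\{y\in\mathbb R^{n-1}:\ \|y\|\le a\}}\sqrt{1-\|y\|^2}\,dy .$$

**Lemma 3.4** *Let $n\ge2$, $\omega>0$ and $D\ge(1+2/n)\omega$. Let $\Psi:\mathbb R^n\to\mathbb R$ be convex and $D$-Lipschitz, with $\Psi(t)\ge\Psi(0)+\omega$ for $\|t\|=1$. Then every unit vector $v$ satisfies*

$$\partial_v^2\Psi(\mathbb B)\ge2\omega\,\Gamma_n(\omega/D).$$

**Proof:** Mollification at scale $\varepsilon$ preserves the hypotheses with $\omega-2D\varepsilon$ in place of $\omega$. The resulting measure of $\mathbb B$ is at most $\partial_v^2\Psi((1+\varepsilon)\mathbb B)$. It therefore suffices to treat smooth $\Psi$ with $\Psi(0)=0$.

Averaging over the orthogonal maps that preserve the line $\mathbb Rv$ changes neither the hypotheses nor $\partial_v^2\Psi(\mathbb B)$. So we may assume that $\Psi$ is invariant under these maps.

Take a unit vector $v'\perp v$ and put $\psi(x,y)=\Psi(xv+yv')$ for real $x,y$. From here on, $0<y<1$ and $x=\sqrt{1-y^2}$, and $\psi$ and its partial derivatives are evaluated at $(x,y)$. Since $\psi$ is even and convex in its first argument, $\psi_x\ge0$. Put $y_0=\omega/D$. After integration along the chords of $\mathbb B$ parallel to $v$, the assertion becomes

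$$\int_0^1y^{n-2}\psi_x\,dy\ge\omega\int_0^{y_0}y^{n-2}x\,dy.\tag{3.5}$$

Put $G(y)=\psi/y-D$. Convexity gives $\psi\le x\psi_x+y\psi_y$, and $\psi_y\le D$. Hence

$$\frac\omega y-D\le G\le\frac{x\psi_x}y,\qquad -G'=\frac{\psi_x}x+\frac{\psi-y\psi_y}{y^2}\le\frac{\psi_x}{xy^2}.\tag{3.6}$$

The function $\Lambda(y)=y^nx$ increases on $(0,y_0]$, because $y_0^2\le n/(n+1)$. By (3.6) and two integrations by parts,

$$\begin{aligned}\int_0^{y_0}y^{n-2}\psi_x\,dy&\ge-\int_0^{y_0}\Lambda G'\,dy\\&\ge-\Lambda(y_0)G(y_0)+\int_0^{y_0}\Lambda'\Bigl(\frac\omega y-D\Bigr)dy\\&=-\Lambda(y_0)G(y_0)+\omega\int_0^{y_0}y^{n-2}x\,dy.\end{aligned}\tag{3.7}$$

The boundary terms at zero vanish since $n\ge2$.

We recover the term $\Lambda(y_0)G(y_0)$ from the rest of the interval. The polynomial $R(y)=ny^{n-1}-(n-1)y^{n+1}$ increases up to $\sqrt{n/(n+1)}$ and then decreases to $R(1)=1$. Moreover,

$$R(y_0)\le R\Bigl(\frac n{n+2}\Bigr)=\frac{5+4/n}{(1+2/n)^{n+1}}\le\frac7{\exp(2)}<1 .$$

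Thus $R\ge R(y_0)$ on $[y_0,1]$, and $y_1=R(y_0)^{1/(n-1)}$ lies in $(y_0,1)$. Extend $\Lambda$ continuously to $[y_0,y_1]$ by

$$\Lambda(y)=\frac{y\,(y_1^{n-1}-y^{n-1})}{(n-1)x}.$$

On this interval, $R\ge R(y_0)$ gives $0\le\Lambda\le y^nx$. Differentiation then gives

$$-\Lambda'=\frac{y^{n-1}}x-\frac{\Lambda}{yx^2}\ge0 .$$

By (3.6),

$$-(\Lambda G)'\le\frac{\Lambda\psi_x}{xy^2}+\Bigl(\frac{y^{n-1}}x-\frac\Lambda{yx^2}\Bigr)\frac{x\psi_x}y=y^{n-2}\psi_x .$$

Since $\Lambda(y_1)=0$, we obtain $\int_{y_0}^{y_1}y^{n-2}\psi_x\,dy\ge\Lambda(y_0)G(y_0)$. Adding (3.7) and using $\psi_x\ge0$ on $[y_1,1)$ proves (3.5). ∎

**Theorem 3.5** *In the slice setting, let $n\ge2$, $t^0\in\mathbb R^n$ and $r,\rho,\omega>0$. Suppose that $\theta\ge r$ on $t^0+U_\rho$ and that*

$$\Phi_1(t^0+t)+\Phi_1(t^0-t)-2\Phi_1(t^0)\ge\omega\rho\qquad\text{for }\|t\|=\rho.\tag{3.8}$$

*Let $D\ge\max\{\operatorname{diam}P,(1+2/n)\omega\}$. Then $\tilde Q$ is strongly convex on $U$ with modulus*

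$$\kappa=\tfrac12\,r\rho^{n-1}\omega\,\Gamma_n(\omega/D).\tag{3.9}$$

*For given $n,r,\rho,\omega,D$ with $D\ge(1+2/n)\omega$ and $r\operatorname{vol}(\rho\mathbb B)<1$, no larger modulus is valid for all models and sets $U$ that satisfy these hypotheses. This remains true among models with $s=n$.*

The volume restriction only ensures that the density hypothesis can be met.

**Proof:** Take $V=U\times\{\bar\chi_2\}$ and identify $L$ with $\mathbb R^n$. Then $a_e=b_e$ and $F_e(\chi)=\chi_1+\mathcal F_e$, where $\mathcal F_e$ runs through the facets.

For a unit vector $v$, the slope of $\Phi_1$ along $v$ jumps by $|b_e^Tv|$ across $\mathcal F_e$. Projection along $v$ multiplies area on this facet by $|b_e^Tv|/\|b_e\|$. Hence

$$v^TH(\chi)v=\int\theta(\chi_1+t)\,\partial_v^2\Phi_1(dt)\ge r\,\partial_v^2\Phi_1(t^0+\rho\mathbb B).\tag{3.10}$$

The function $\Psi(t)=\rho^{-1}\bigl(\Phi_1(t^0+\rho t)+\Phi_1(t^0-\rho t)\bigr)$ has its gradients in $P-P$. By (3.8), it satisfies the hypotheses of Lemma 3.4. Also,

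$$\partial_v^2\Psi(\mathbb B)=2\rho^{1-n}\,\partial_v^2\Phi_1(t^0+\rho\mathbb B).$$

Lemma 3.4, (3.10) and Theorem 3.1 yield the modulus (3.9).

For optimality, fix a unit vector $v$. Let $K$ be the convex hull of $\frac\omega2\mathbb B$ and $\frac D2(\mathbb B\cap v^\perp)$. Its support function is

$$h_K(xv+y)=\tfrac12\max\{\omega\sqrt{x^2+\|y\|^2},\ D\|y\|\},\qquad y\perp v .$$

Integration along chords gives $\partial_v^2h_K(\rho\mathbb B)=\rho^{n-1}\omega\Gamma_n(\omega/D)$.

Choose polytopes $P_j\to K$ with $\frac\omega2\mathbb B\subset P_j\subset\frac D2\mathbb B$. Consider the model with $s=n$, $M_D=P_j$, $t^0=0$ and $U=\operatorname{int}(j^{-1}\mathbb B)$. For large $j$, let $\theta=r$ on $(\rho+1/j)\mathbb B$. Spread the remaining mass over a disjoint ball at distance greater than $1$ from all facets.

All hypotheses hold, and the equality in (3.10) gives

$$2\kappa^*\le r\,\partial_v^2h_{P_j}\bigl((\rho+2/j)\mathbb B\bigr).$$

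Since $h_{P_j}\to h_K$ locally uniformly, the measures $\partial_v^2h_{P_j}$ converge vaguely to $\partial_v^2h_K$. The upper limit of the right-hand side is therefore at most $r\,\partial_v^2h_K(\rho\mathbb B)$, which is twice (3.9). ∎

**Remark 3.6** If $t^0$ is a vertex of the lineality complex, then the subdifferential $\partial\Phi_1(t^0)$ has interior points. In that case (3.8) holds for every $\rho$, with $\omega$ equal to the thickness of $\partial\Phi_1(t^0)$. Such a vertex exists whenever $\operatorname{int}P\ne\emptyset$, because the finitely many subdifferentials of $\Phi_1$ cover $P$. Thus Theorem 3.5 needs no geometric assumption beyond that of Theorem 1.1. For $s=n$ one may take $t^0=0$, and $\omega$ is then the thickness of $M_D$.

## 4 Conclusions and Applications

The first consequence contains Theorem 1.1.

**Corollary 4.1** *In the slice setting, let $\mathcal F_1,\dots,\mathcal F_n$ be facets, bounded or not, with linearly independent normals. Suppose that $r,\rho>0$ and that $\theta\ge r$ on $t_j+U_\rho$ for some $t_j\in\mathcal F_j$, $j=1,\dots,n$. Then $\tilde Q$ is strongly convex on $U$. If $n\ge2$ and $\operatorname{int}P\ne\emptyset$, there are $n$ unbounded facets with linearly independent normals.*

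**Proof:** On $U$, the weight $w_e$ belonging to $\mathcal F_j$ is at least

$$r\,\mathcal H^{n-1}\bigl(\mathcal F_j\cap(t_j+\rho\mathbb B)\bigr)/\|b_e\|>0.$$

So Theorem 3.1 applies.

For the last assertion, suppose that $v\ne0$ is orthogonal to the normals of all unbounded facets. The complement of a ball containing the bounded facets is connected. By Lemma 2.1(ii), the slope of $\Phi_1$ along $v$ is constant there. For large $\tau$, this slope equals $\max_{u\in P}u^Tv$ at $\tau v$ and $\min_{u\in P}u^Tv$ at $-\tau v$. Hence $P$ has empty interior. ∎

The next test avoids the enumeration of walls. Once suitable scenarios are given, it concerns only $\dim V+1$ linear programs.

**Corollary 4.2** *Assume (B1)–(B3), let $\bar\chi\in V$, and let $\theta$ be locally bounded away from zero on an open convex set $O\subset\mathbb R^n$. Suppose that there are scenarios $\xi^0,\dots,\xi^{\dim V}\in O$ for which the dual of (1.3) at $t=\bar z+B\xi^i-\bar\chi$ has a unique solution $u^i$. If the projections of the $u^i$ to $L$ are affinely independent, then $\bar Q$ is strongly convex on a neighbourhood of $\bar\chi$ in $V$.*

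**Proof:** Suppose not. Apply Theorem 3.1 to the sets $V\cap(\bar\chi+j^{-1}\mathbb B)$. It gives points $\chi_j\to\bar\chi$ at which $\{a_e:w_e(\chi_j)\ge1/j\}$ does not span $L$. Each $\chi_j$ is chosen from a set of positive measure. By (2.1), we may therefore require $F_e(\chi_j)=\emptyset$ whenever $b_e=0$.

After passing to a subsequence, there is a $v\in L\setminus\{0\}$ such that $w_e(\chi_j)\to0$ whenever $a_e^Tv\ne0$. Choose $i$ with $(u^i-u^0)^Tv\ne0$.

For some $\varepsilon,r>0$ we have $\theta\ge r$ on $[\xi^0,\xi^i]+\varepsilon\mathbb B$. If $\varepsilon$ is small and $j$ is large, only the index of $u^0$ is active on $\{\chi_j\}\times(\xi^0+\varepsilon\mathbb B)$, and likewise for $u^i$. By Lemma 2.1(ii), every translate of $[\xi^0,\xi^i]$ by a vector in $\varepsilon\mathbb B$ then meets some $F_e(\chi_j)$ with $a_e^Tv\ne0$.

Projection along $\xi^i-\xi^0$ shows that $\sum_{a_e^Tv\ne0}\|b_e\|w_e(\chi_j)$ is at least $r$ times the volume of an $(n-1)$-ball of radius $\varepsilon$. This is a contradiction. ∎

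Consider the example in [13, Section 2], where $n=2$ and $s=3$. The normal cones listed there show that, whenever $\chi_2<z_2$, each of the vertices $(-7,0,0)$, $(7,0,0)$, $(1,3,0)$ and $(4,0,1)$ is uniquely optimal for some $\xi$. For a nondegenerate normal distribution, $\bar Q$ is therefore strongly convex in all three variables near every such tender.

Finally, the standard growth argument (cf. [11], [14]) turns Theorem 3.3 into a stability estimate for optimal tenders. Unlike the applications in [13], it allows the first-stage decision to enter the deterministic rows. Let $I(\chi,\xi)$ be the set of active indices, and put

$$\Delta(\mu,\nu)=\sup_{\chi\in V}\sum_{I'\subset I}\bigl|(\mu-\nu)\{\xi:I(\chi,\xi)=I'\}\bigr| .$$

**Proposition 4.3** *Assume (B1)–(B4), $A(C)\subset V$ and $k^*<\infty$. There is a constant $c$ with the following property. Let $\nu$ be a probability measure on $\Xi$ with finite first moment, and let $x_\mu,x_\nu$ solve (1.1) for $\mu$ and $\nu$, respectively. Then*

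$$\|Ax_\mu-Ax_\nu\|\le c\,\Delta(\mu,\nu)^{1/k^*}.$$

**Proof:** Put $\chi=Ax_\mu$ and $v=Ax_\nu-Ax_\mu$. Theorem 3.3 and the optimality of both points give

$$\kappa\|v\|^{k^*+1}\le(\bar Q_\mu-\bar Q_\nu)(\chi+v)-(\bar Q_\mu-\bar Q_\nu)(\chi).$$

The right derivative of $\tau\mapsto f(\chi+\tau v,\xi)$ depends only on the active set. Its absolute value is at most $\|v\|\max_i\|d_i\|$. Integration over $\tau\in[0,1]$ bounds the right-hand side above by $\|v\|\max_i\|d_i\|\,\Delta(\mu,\nu)$. ∎

## 5 Final Remarks

For every density with finite mean, strong convexity is decided by the integrals of the density over the sections of the walls. Under (B4), only the dimensions of these sections matter. The order of convexity then depends on the distribution through its support alone. Theorem 3.3 also shows that $k^*$ is independent of the choices of $I$, of the polyhedra $\Xi_l$ and of the cells.

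The rank criterion is finite, but we claim no polynomial bound on its size. Densities that tend to zero at the boundary of their support are covered by Theorem 3.1, but not by the classification in Theorem 3.3. If $\operatorname{diam}P<(1+2/n)\omega$, Theorem 3.5 still applies with $D=(1+2/n)\omega$, but we do not determine the best modulus for the smaller diameter.

## References

[1] Billera, L.J.; Sturmfels, B.: Fiber polytopes, Annals of Mathematics 135 (1992), 527–549.

[2] Claus, M.; Schultz, R.; Spürkel, K.: Strong convexity in risk-averse stochastic programs with complete recourse, Computational Management Science 15 (2018), 411–429.

[3] Claus, M.; Spürkel, K.: Strong convexity for risk-averse two-stage models with fixed complete linear recourse, arXiv:1812.08109 (2018).

[4] Claus, M.; Spürkel, K.: Improving constants of strong convexity in linear stochastic programming, Operations Research Letters 50 (2022), 76–83.

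[5] Dentcheva, D.; Römisch, W.; Schultz, R.: Strong convexity and directional derivatives of marginal values in two-stage stochastic programming, Lecture Notes in Economics and Mathematical Systems 423, Springer 1995, 8–21.

[6] Forcier, M.; Gaubert, S.; Leclère, V.: Exact quantization of multistage stochastic linear problems, SIAM Journal on Optimization 34 (2024), 533–562.

[7] Hoffman, A.J.: On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952), 263–265.

[8] Kitagawa, J.; Mérigot, Q.; Thibert, B.: Convergence of a Newton algorithm for semi-discrete optimal transport, Journal of the European Mathematical Society 21 (2019), 2603–2651.

[9] Muñoz, G.; Salas, D.; Svensson, A.: Exploiting the polyhedral geometry of stochastic linear bilevel programming, arXiv:2211.02268 (2022).

[10] Rockafellar, R.T.: Convex Analysis, Princeton University Press, Princeton 1970.

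[11] Römisch, W.; Schultz, R.: Lipschitz stability for stochastic programs with complete recourse, SIAM Journal on Optimization 6 (1996), 531–547.

[12] Schultz, R.: Strong convexity in stochastic programs with complete recourse, Journal of Computational and Applied Mathematics 56 (1994), 3–22.

[13] Schultz, R.: Strong convexity in stochastic programs with complete recourse II: Partially random right-hand side, Preprint SC 95-21, Konrad-Zuse-Zentrum für Informationstechnik Berlin 1995.

[14] Shapiro, A.: Quantitative stability in stochastic programming, Mathematical Programming 67 (1994), 99–108.

[15] Wang, J.: Distribution sensitivity analysis for stochastic programs with complete recourse, Mathematical Programming 31 (1985), 286–297.
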